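# A short proof that DNF formulas are not strongly properly learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hellerstein and Raghavan proved that for every $\epsilon>0$, no algorithm learns $\log^{3+\epsilon} n$-term DNF with polynomially many membership and strongly proper equivalence queries. We give a short, self-contained proof. It rests on an explicit function that needs more than $3k$ terms, but needs only $3k$ once any one of $2^k$ positive assignments is made negative. The proof applies to $t(n)$-term DNF whenever $t(n)$ is not $O(\log n)$, which is best possible. Variants of it give their negative results for read-thrice DNF and for hypotheses larger than the target.

*Key words:* Exact Learning, DNF, Proper Equivalence Queries, Certificates.

## 1 Introduction

An algorithm that learns DNF formulas in Angluin's model of membership and equivalence queries [1] is *strongly proper* if its hypotheses are DNF formulas with no more terms than the target. The main negative result of Hellerstein and Raghavan [2, Theorem 25] says that such an algorithm cannot get by with polynomially many queries. This holds for general DNF, and for $\Omega(\log^{3+\epsilon} n)$-term DNF for every $\epsilon>0$. Our purpose is to give a simpler proof of that theorem.

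### 1.1 The threshold for strongly proper learning

Bshouty, Goldman, Hancock, and Matar [3] learned $O(\sqrt{\log n})$-term DNF properly in polynomial time. Pillaipakkamnatt and Raghavan [4] ruled out polynomial time for some polylogarithmic number of terms, under a complexity-theoretic assumption. The theorem of [2] needs no assumption. The same paper shows that polynomially many queries suffice for $O(\log n)$ terms, and asks where between $\log n$ and $\log^{3+\epsilon} n$ they stop sufficing.

Our proof answers this question as well. It shows that $3k$-term DNF requires $2^k-1$ queries, already on $2k+1$ variables. Figure 1 gives the resulting picture.

| Number of terms | Polynomial-query learnable with strongly proper queries? |
|---|---|
| $O(\log n)$ | Yes [2] |
| $\Omega(\log^{3+\epsilon} n)$ | No [2] |
| Not $O(\log n)$ | No (Theorem 4) |

Fig. 1. Query complexity of strongly proper learning

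### 1.2 Relation to earlier proofs

The only earlier proof we know is the one in [2]. It encodes a linear-size majority circuit on $N$ inputs as a DNF formula and applies a reduction of Umans [5]. It then uses Umans's analysis of the minimum size of the resulting formula, together with a counting argument. The function obtained has $\Theta(N^3)$ terms, which accounts for the exponent 3. We use no circuit, reduction, or counting estimate. We write down a function and evaluate it on a few assignments.

Two ingredients are inherited. The first is the adversary argument of Proposition 1. It is the easy direction of the certificate characterization of Hellerstein et al. [6] and Hegedüs [7], and has a precursor in [1]. The second is the idea of forcing some terms into every formula for a function, so that the other terms must solve a covering problem. This goes back to Gimpel [8], and appears in [5,9,10]. What is new is the covering problem used, and the observation that a cycle of $2k$ terms and one extra variable enforce it.

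### 1.3 Other hypothesis classes

The same example gives the results of [2] on proper learning of $t$-term DNF and of read-thrice DNF. A variant shows that hypotheses with $o(n^2/\log n)$ terms do not suffice for targets with $O(n)$ terms, which strengthens [2, Theorem 26]. We do not settle whether DNF is polynomial-query learnable with DNF hypotheses of arbitrary polynomial size. See [11] for a subexponential analogue.

### 1.4 Organization

Section 2 gives definitions and the adversary argument. Section 3 proves the main theorem. Section 4 treats the other hypothesis classes, and is not needed for the main theorem.

## 2 Preliminaries

### 2.1 DNF formulas

A *term* is a conjunction of literals, and a *DNF formula* is a disjunction of terms. Terms containing a variable and its negation are always discarded. A *$t$-term* DNF formula has at most $t$ terms. A *read-thrice* DNF formula has at most three occurrences of each variable.

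We write $|f|$ for the least number of terms in a DNF formula for the function $f$. Adding irrelevant variables does not change $|f|$, since they can be set to 0 in any formula.

### 2.2 The learning model

We use the model of [2]. A deterministic algorithm must output a formula equivalent to an unknown target formula on $n$ variables. A *membership query* returns the value of the target on a chosen assignment. An *equivalence query* proposes a formula. The answer is "yes" if the formula is equivalent to the target, and is otherwise an arbitrary assignment on which the two differ.

The proposed formulas and the output are the algorithm's *hypotheses*. The algorithm is *proper* if they all belong to the class being learned. It is *strongly proper* if, in addition, none has more terms than the target. A *polynomial-query* algorithm has its number of queries and its hypothesis sizes bounded by a polynomial in $n$ and the size of the target. Running time is unrestricted.

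### 2.3 The adversary argument

**Proposition 1** *Let $f$ be a function and $\mathcal T$ a set of formulas on the same variables. Suppose that on every set of at most $q$ assignments, some member of $\mathcal T$ agrees with $f$. Suppose an algorithm learns every target in $\mathcal T$, and on these targets never uses a hypothesis representing $f$. Then it makes at least $q$ queries in some run on a target in $\mathcal T$.*

**PROOF.** Answer the queries as if the target were $f$. For each query record one assignment, either the assignment queried or the counterexample returned. While at most $q$ assignments are recorded, some member of $\mathcal T$ agrees with $f$ on all of them, so the run is a valid run on that target. In particular, the next hypothesis differs from $f$, and a counterexample to it exists.

Suppose the algorithm outputs $h$ after fewer than $q$ queries. Record one more assignment, on which $h$ and $f$ differ. Some member of $\mathcal T$ agrees with $f$ on all recorded assignments. It is consistent with every answer but is not equivalent to $h$, a contradiction. □

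## 3 Non-learnability of DNF with strongly proper queries

Fix $k\ge 2$. Let $X$ be a set of $2k$ variables, divided into *pairs* $P_i=\{x_i,y_i\}$ for $1\le i\le k$, with indices taken modulo $k$. A *transversal* is a subset of $X$ containing exactly one variable from each pair. There are $2^k$ transversals.

Let $z$ be one more variable. For $A\subseteq X$ and $b\in\{0,1\}$, let $(A,b)$ be the assignment that sets the variables in $A$ to 1, the rest of $X$ to 0, and $z$ to $b$. Define
$$g=\bigvee_{i=1}^{k}\left(x_i\,\overline{y_i}\;\overline{x_{i+1}}\;\overline{y_{i+1}}\ \vee\ \overline{x_i}\,y_i\;\overline{x_{i+1}}\;\overline{y_{i+1}}\right).$$
Thus $g(A)=1$ iff $A$ contains exactly one variable of some pair and no variable of the next pair. In particular, $g$ is 1 on singletons, and is 0 on the empty set, on pairs, and on transversals.

Now define a function $f$ and, for each transversal $T$, a $3k$-term formula $h_T$:
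$$f=g\vee\bigvee_{v\in X}zv,\qquad\qquad h_T=g\vee\bigvee_{v\in X\setminus T}zv .$$

**Lemma 2** *The formula $h_T$ agrees with $f$ on every assignment other than $(T,1)$.*

**PROOF.** If they differ on $(A,b)$, then $g(A)=0$, $b=1$, and $A$ is a nonempty subset of $T$. If $A$ meets $P_i$, it does so in exactly one variable, so $g(A)=0$ forces $A$ to meet $P_{i+1}$. Hence $A$ meets every pair, and $A=T$. □

**Lemma 3** *Every DNF formula for $f$ has at least $2k$ terms without the literal $z$, and at least $k+1$ terms with it. Hence $|f|>3k$.*

**PROOF.** Fix a DNF formula for $f$. Let the *support* of a term be the set of variables of $X$ that appear in it unnegated. Every support is nonempty, because $f(\emptyset,0)=f(\emptyset,1)=0$. A term satisfied by $(A,b)$ has its support inside $A$.

For each $v\in X$ we have $f(\{v\},0)=1$, so some term without the literal $z$ has support $\{v\}$. This gives $2k$ terms.

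If $B$ is a pair or a transversal, then $f(B,1)=1$ and $f(B,0)=0$. So some term contains the literal $z$ and has its support inside $B$. The $k$ pairs give $k$ distinct terms of this kind. Choose $v_i\in P_i$ in the support of the $i$th. The transversal $X\setminus\{v_1,\dots,v_k\}$ contains none of these $k$ supports, so it gives one more term. □

The main theorem follows.

**Theorem 4** *Let $k\ge2$ and $n\ge 2k+1$. Learning $3k$-term DNF on $n$ variables with membership and strongly proper equivalence queries requires at least $2^k-1$ queries. Consequently, neither of the following classes is polynomial-query learnable with such queries:*

*(1) $t(n)$-term DNF, for any $t(n)$ that is not $O(\log n)$, and in particular for any $t(n)=\Omega(\log^{3+\epsilon}n)$;*

*(2) general DNF.*

**PROOF.** Regard $f$ and the $h_T$ as defined on $n$ variables. By Lemma 2, each assignment distinguishes at most one $h_T$ from $f$. So on any set of at most $2^k-1$ assignments, some $h_T$ agrees with $f$. By Lemma 3, a strongly proper algorithm with target $h_T$ never uses a hypothesis representing $f$. Proposition 1 now gives the bound.

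For (1), take $k=\min(\lfloor t(n)/3\rfloor,\lfloor (n-1)/2\rfloor)$. The $h_T$ belong to the class and have $O(n)$ terms, so a polynomial-query algorithm would learn them with $n^{O(1)}$ queries. But $k/\log n$ is unbounded, so $2^k-1$ is not $n^{O(1)}$. For (2), argue in the same way with $k=\lfloor (n-1)/2\rfloor$. □

## 4 Negative results for other hypothesis classes

### 4.1 Non-learnability with proper queries

A proper algorithm for $t$-term DNF may use $t$ terms even on a small target. We therefore pad the targets with isolated positive assignments, as is done in [2, Corollary 2].

**Corollary 1** *If $t(n)$ is polynomially bounded and is not $O(\log n)$, then $t(n)$-term DNF is not polynomial-query learnable with membership and proper equivalence queries.*

**PROOF.** Let $t=t(n)$ and $k=\min(\lfloor t/3\rfloor,\lfloor (n-3)/2\rfloor)$. Consider any $n$ with $k\ge2$ and $t\le 2^{n-3}$. Regard $f$ and the $h_T$ as defined on $n-2$ variables, and call the other two variables $u$ and $w$.

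Let $r$ be a function of the same $n-2$ variables with exactly $t-3k$ positive assignments, all of even parity. A term satisfied by two assignments is satisfied by one of odd parity, so $|r|=t-3k$. Put
$$f^*=u\overline w f\vee \overline u w r,\qquad\qquad h_T^*=u\overline w h_T\vee\overline u w r .$$
Each $h_T^*$ has a $t$-term DNF formula, and each assignment distinguishes at most one $h_T^*$ from $f^*$.

No term of a formula for $f^*$ survives both of the substitutions $(u,w)=(1,0)$ and $(u,w)=(0,1)$. Such a term would mention neither variable, whereas $f^*$ is 0 when $u=w$. Hence $|f^*|\ge|f|+|r|>t$. By Proposition 1, at least $2^k-1$ queries are needed, and this is not $n^{O(1)}$. □

### 4.2 Non-learnability of read-thrice DNF

Following [2], we replace each variable by copies that are tied together by a cycle of terms. Lemma 3 then lets us count occurrences directly.

**Theorem 5** *For $k\ge2$, learning read-thrice DNF on $11k$ variables with membership and proper equivalence queries requires at least $2^k-1$ queries. Hence this class is not polynomial-query learnable with such queries.*

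**PROOF.** Take five copies of each variable in $X$, and $k$ copies $z_1,\dots,z_k$ of $z$. For each original variable, with copies $w_1,\dots,w_d$, form the terms $w_1\overline{w_2},\ w_2\overline{w_3},\ \dots,\ w_d\overline{w_1}$. Let $E$ be the disjunction of all these terms. Every copy occurs twice in $E$. Moreover, $E=0$ iff the copies of each variable all agree. Let $F$ be 1 where $E=1$, and elsewhere let it be $f$ applied to the common values of the copies.

In $h_T$, the variable $z$ occurs $k$ times and every other variable at most five times. Replace each occurrence by a different copy, and add the terms of $E$. The resulting formula $H_T$ is read-thrice. By Lemma 2, each assignment distinguishes at most one $H_T$ from $F$. By Proposition 1, it remains to show that no DNF formula for $F$ is read-thrice.

Fix such a formula. Call a term *mixed* if it contains both a negated and an unnegated copy of $z$. Replacing all copies by their originals makes the mixed terms contradictory and yields a formula for $f$. By Lemma 3, at least $k+1$ terms that are not mixed contain a copy of $z$.

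Now set all copies of the variables in $X$ to 0. Then $F=1$ iff $z_1,\dots,z_k$ are not all equal, so any term satisfied by such an assignment is mixed. If $z_j$ is the only copy set to 1, that term must contain $z_j$. If $z_j$ is the only copy of $z$ set to 0, it must contain $\overline{z_j}$. So all $2k$ literals $z_j,\overline{z_j}$ occur in mixed terms.

In total, the $k$ copies of $z$ occur at least $3k+1$ times, so one of them occurs at least four times. □

### 4.3 Non-learnability with larger hypotheses

To widen the gap between $f$ and the targets, we use several variables in the role of $z$, as in Umans's construction [5]. We also replace $g$ by the test for a low-density parity-check code. The existence of suitable codes is due to Gallager [12]. We include a proof with crude constants, again identifying assignments with sets.

**Lemma 6** *Let $N$ be a positive multiple of 200. There is a system of at most $N/2$ homogeneous linear equations over $GF(2)$ in $N$ variables, each involving at most 100 variables, whose nonempty solutions all have size greater than $N/200$.*

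**PROOF.** Choose $N/4$ equations independently, each setting to zero the sum of 100 variables drawn uniformly with replacement. A set of size $pN$, where $1/200<p\le1/100$, satisfies one such equation with probability
$$\frac{1+(1-2p)^{100}}{2}<0.7<2^{-1/2}.$$
It therefore satisfies all of them with probability less than $2^{-N/8}$. There are at most $(100e)^{N/100}<2^{N/8}$ such sets, so we can fix equations for which none of them is a solution.

The solutions of size at most $N/200$ now form a subspace, since the sum of two of them is a solution of size at most $N/100$. Let $Y$ be their union. Each variable of $Y$ lies in exactly half the members of this subspace, so $|Y|\le N/100$. Add the equation $v=0$ for each $v\in Y$. □

**Theorem 7** *There is a constant $c$ such that for every $\ell(n)=o(n^2/\log n)$, no algorithm learns $cn$-term DNF with $n^{O(1)}$ membership and equivalence queries using $\ell(n)$-term DNF hypotheses.*

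**PROOF.** Let $n=2N$, where $N$ is a large multiple of 200. Let $X$ now be the set of variables of Lemma 6. Let $g$ be a DNF formula with $O(N)$ terms that is 1 iff some equation is violated.

Put $M=\lfloor 2\ell(n)/N\rfloor+1$ and $s=\lfloor N/M\rfloor$. Then $M\le N$ and $s=\omega(\log n)$. For $S\subseteq X$ define
$$h_S=g\vee\bigvee_{j=1}^{M}\bigvee_{v\in S}z_jv,$$
regarded as a formula on $n$ variables, and let $f=h_X$. The targets are the $h_S$ with $|S|\le s$. They have at most $cn$ terms, for an absolute constant $c$.

We first show that $|f|>\ell(n)$. Fix a DNF formula for $f$. Every term has nonempty support, since $f$ is 0 when all of $X$ is 0. Fix $j$, and consider the terms in which $z_j$ is the only unnegated variable among $z_1,\dots,z_M$. Suppose there are fewer than $N/2$ of them. Choose a variable $v$ from the support of each, and add the equations $v=0$ to the system. There are still fewer than $N$ equations, so there is a nonempty solution $B$.

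The assignment that sets exactly $B\cup\{z_j\}$ to 1 satisfies $f$, and ceases to do so when $z_j$ is set to 0. It must therefore satisfy one of the terms under consideration. But $B$ omits a variable from each of their supports, a contradiction. Summing over $j$ gives $|f|\ge MN/2>\ell(n)$.

Finally, $h_S$ can differ from $f$ only where the $X$-part of the assignment is a nonempty solution disjoint from $S$. Form $S$ by $s$ independent uniform draws from $X$. By Lemma 6, a fixed assignment distinguishes $h_S$ from $f$ with probability at most $e^{-s/200}$. So on any set of fewer than $e^{s/200}=n^{\omega(1)}$ assignments, some target agrees with $f$. Proposition 1 completes the proof. □

On targets with at most $cn$ terms, the hypotheses permitted in [2, Theorem 26] have $O(n^{3/2})$ terms. Theorem 7 therefore implies that result.
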